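\documentclass[letterpaper, conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\tr}[1]{\mathrm{tr}\left[#1\right]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Ergodic-Risk Limits by Periodic Resetting:\\ A Short Proof for Linear Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ergodic-risk criteria of Talebi and Li measure how the unpredictable part of a cost accumulates along a controlled trajectory. Their main theorem gives a central limit theorem and two strong laws when the system is linear, the cost is quadratic, and the noise has four moments. Its proof rests on the ergodic theory of general-state Markov chains. We derive the theorem from the strong law and the central limit theorem for i.i.d.\ variables. Resetting the state to zero every $\ell$ steps cuts the trajectory into i.i.d.\ blocks, and one inequality controls the resulting error in all three limits. Neither a noise density nor controllability is needed. We also show that the two variances in the theorem are equal. The spectral formula originally printed for one of them omits cross terms, and a two-dimensional example shows that they must be restored.
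\end{abstract}

\begin{IEEEkeywords}
\textit{Ergodic-risk; Linear Quadratic Control; Heavy-tailed Noise; Central Limit Theorem; Independent Blocks}
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A controller with a small average cost may still let that cost fluctuate widely. Exponential criteria \cite{whittle} penalize such fluctuations, but they are typically infinite under heavy-tailed noise. Tsiamis et al.\ \cite{tsiamis} therefore constrained the variance of the one-step prediction error of the state cost, which requires only four moments. Talebi and Li \cite{TL} studied the sum of these prediction errors for a quadratic function of both state and input. Their main result \cite[Theorem~4]{TL} says that this sum is asymptotically normal, and that the sum and its conditional variance obey strong laws.

The difficulty is that the summands are dependent and the process is not stationary. In \cite{TL} this is handled by a law of large numbers and a Central Limit Theorem (CLT) for the sample covariance of the state, imported from \cite[Corollary~12]{TLext}.\footnote{We did not have access to \cite{TLext}, and describe it as it is used in \cite{TL}.} These rest on uniform ergodicity and the limit theory of Markov chains \cite{MT}, and the theorem assumes a noise density and controllability.

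Martingale limit theory \cite{billingsley,ibragimov,brown} offers another route. One can couple the state to its stationary version and then apply Birkhoff's ergodic theorem and the Billingsley--Ibragimov CLT. That argument is brief, but it too leaves the dependence to the cited theorems. In related work, Sayedana, Caines, and Mahajan \cite{SCM} use a martingale CLT for the cumulative cost of the optimal linear quadratic regulator when the noise has an even density. Teng, Wang, and Gao \cite{TWG} compute the variance of the discounted cost under symmetric noise.

This paper proves the theorem without any limit theorem for dependent variables. After fixing the model (Section~\ref{sec:setup}), we compare the state with a copy that is reset to zero every $\ell$ steps. The copy consists of i.i.d.\ blocks, and its time-averaged squared distance from the state is $O(1/\ell)$. The three limits then follow by letting $\ell\to\infty$ (Section~\ref{sec:limits}). We close by correcting the variance formula printed in \cite{TL} and noting what this means for the risk constraint (Section~\ref{sec:variance}).

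Several ingredients are classical. Approximation by independent blocks goes back to Bernstein \cite{bernstein}. The closest method we know truncates an autoregression to a process of finite memory and applies the CLT for finitely dependent sequences, which is proved with long blocks separated by gaps \cite{HR,diananda,anderson}. Resetting replaces these two approximations by one, needs no gaps, and yields the strong laws as well. The expansion \eqref{eq:affine} below and its conditional second moment appear in \cite{TL}; see also \cite{tsiamis}. The telescoping in our last step is an instance of the variance identity associated with the Poisson equation \cite{GL}, \cite[Chapter~17]{MT}. We derive each of these facts where it is used.

\section{Closed-Loop Model and Problem Setup}\label{sec:setup}

Let $X_t\in\R^n$, $U_t\in\R^m$, and $W_t\in\R^d$ satisfy $X_{t+1}=AX_t+BU_t+HW_{t+1}$. Under the linear policy $U_t=KX_t$,
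\begin{equation}\label{eq:dyn}
X_{t+1}=A_KX_t+HW_{t+1},\qquad A_K\coloneqq A+BK.
\end{equation}
Write $\mathcal S$ for the set of $K$ such that $A_K$ has spectral radius below one. For $K\in\mathcal S$, the operator norms $\|A_K^k\|$ decay geometrically. Let $\F_t$ be the $\sigma$-algebra generated by $X_0,\dots,X_t$.

\begin{assumption}\label{as:noise}
The vectors $\{W_t\}_{t\in\mathbb Z}$ are i.i.d.\ with mean zero, covariance $\Sigma_W$, and $\E\|W_1\|^4<\infty$. The initial state $X_0$ is independent of them, and $\E\|X_0\|^2<\infty$.
\end{assumption}

Thus, for $t\ge1$, the vector $HW_t$ is $\F_t$-measurable and independent of $\F_{t-1}$. The noise at times $t\le0$ serves only to define the second of the processes
\[
Z_t\coloneqq\sum_{k=0}^{t-1}A_K^kHW_{t-k},\qquad
Y_t\coloneqq\sum_{k=0}^{\infty}A_K^kHW_{t-k}.
\]
Here $Z_t=X_t-A_K^tX_0$ is the solution of \eqref{eq:dyn} started at zero. The series for $Y_t$ converges in $\mathcal L^4$ and gives the stationary solution. With $V\coloneqq H\Sigma_WH^\T$, the covariance of $Y_t$ is
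\begin{equation}\label{eq:lyap}
\Sigma_K\coloneqq\sum_{k\ge0}A_K^kV(A_K^k)^\T=A_K\Sigma_KA_K^\T+V.
\end{equation}
The covariances of the $Z_t$ are the partial sums of this series, so they increase to $\Sigma_K$.

\subsection{The Quadratic Ergodic-Risk Criteria}
Fix $Q^c,R^c\succeq0$ and the risk functional $g(x,u)=x^\T Q^cx+u^\T R^cu$. Then $g(X_t,U_t)=X_t^\T PX_t$, where $P\coloneqq Q^c+K^\T R^cK$ is the matrix called $Q_K^c$ in \cite{TL}. For $t\ge1$, put
\begin{gather*}
C_t\coloneqq g(X_t,U_t)-\E[g(X_t,U_t)\,|\,\F_{t-1}],\\
S_t\coloneqq\sum_{s=1}^tC_s,\qquad N_t\coloneqq\sum_{s=1}^t\E[C_s^2\,|\,\F_{s-1}].
\end{gather*}
Adding a finite term $C_0$ to $S_t$, as \cite{TL} sometimes does, changes none of the almost sure or distributional limits below. The \emph{asymptotic variance} associated with a symmetric matrix $M$ is
\begin{equation}\label{eq:gammaM}
\gamma_M^2\coloneqq\sum_{k\in\mathbb Z}\Cov\big(Y_0^\T MY_0,\;Y_k^\T MY_k\big).
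\end{equation}

\noindent\textbf{Problem.} Find the limits of $S_t/t$, $N_t/t$, and $S_t/\sqrt t$ from the following textbook facts \cite[Chapters~2 and~3]{durrett}.
\begin{itemize}
\item \emph{Strong law.} If $\xi_1,\xi_2,\dots$ are i.i.d.\ and integrable, then $k^{-1}\sum_{j\le k}\xi_j\to\E\xi_1$ almost surely.
\item \emph{CLT.} If they also have mean zero and variance $\sigma^2<\infty$, then $k^{-1/2}\sum_{j\le k}\xi_j\xrightarrow{d}\mathcal N(0,\sigma^2)$. Here $\mathcal N(0,0)$ is the point mass at zero.
\item \emph{Continuity theorem.} Convergence in distribution to a given law is equivalent to pointwise convergence of the characteristic functions to that of the law.
\end{itemize}

\section{Quadratic Ergodic-Risk by Resetting}\label{sec:limits}

Fix a block length $\ell\ge1$. For $t=j\ell+r$ with $j\ge0$ and $0\le r<\ell$, define the \emph{reset state}
\begin{equation}\label{eq:reset}
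\tilde X_t\coloneqq X_t-A_K^rX_{j\ell}=\sum_{k=0}^{r-1}A_K^kHW_{t-k}.
\end{equation}
It is $\F_t$-measurable, has the law of $Z_r$, and involves only the noise after time $j\ell$. The only estimate we need concerns the accumulated error
\[
D_t\coloneqq\sum_{s=0}^{t-1}\|X_s-\tilde X_s\|^2.
\]

\begin{lemma}\label{lem:reset}
Let Assumption~\ref{as:noise} hold and let $K\in\mathcal S$. Put $\kappa\coloneqq\sum_{r\ge0}\|A_K^r\|^2$ and $c\coloneqq4\kappa\,\tr{\Sigma_K}$. If $\|A_K^\ell\|\le\frac12$, which holds for all large $\ell$, then
\[
\limsup_{t\to\infty}\frac{D_t}{t}\le\frac c\ell\ \text{ a.s.},\qquad
\limsup_{t\to\infty}\frac{\E D_t}{t}\le\frac c\ell.
\]
\end{lemma}

\begin{proof}
The vectors $\zeta_j\coloneqq X_{j\ell}-A_K^\ell X_{(j-1)\ell}$, $j\ge1$, are i.i.d.\ copies of $Z_\ell$, so $\E\|\zeta_j\|^2\le\tr{\Sigma_K}$. Also,
\[
\|X_{j\ell}\|^2\le\tfrac12\|X_{(j-1)\ell}\|^2+2\|\zeta_j\|^2.
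\]
Sum this over $1\le j\le k\coloneqq\lfloor t/\ell\rfloor$ and move the state terms to the left. Together with \eqref{eq:reset}, this gives
\[
D_t\le\kappa\sum_{j=0}^k\|X_{j\ell}\|^2\le2\kappa\|X_0\|^2+4\kappa\sum_{j=1}^k\|\zeta_j\|^2.
\]
Divide by $t$, and apply the strong law or take expectations.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:noise} hold and let $K\in\mathcal S$. Put $M\coloneqq P-A_K^\T PA_K$ and
\[
\gamma_N^2\coloneqq4\,\tr{PVP(\Sigma_K-V)}+m_4,
\]
where $m_4\coloneqq\E\big[\tr{PH(W_1W_1^\T-\Sigma_W)H^\T}^2\big]$. Then, as $t\to\infty$:
\begin{enumerate}
\item[(i)] $S_t/t\to0$ and $N_t/t\to\gamma_N^2$ almost surely;
\item[(ii)] $S_t/\sqrt t\xrightarrow{d}C_\infty\sim\mathcal N(0,\gamma_N^2)$ and $\E[S_t^2]/t\to\gamma_N^2$;
\item[(iii)] if $\gamma_N^2=0$, then $S_t/\sqrt t\to0$ almost surely.
\end{enumerate}
Moreover, the series \eqref{eq:gammaM} converges absolutely, and
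\begin{equation}\label{eq:equal}
\gamma_M^2=\gamma_N^2\in[0,\infty).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
By \eqref{eq:equal}, these are all the conclusions of \cite[Theorem~4]{TL}, with $\gamma_M^2=\lim_t\E[S_t^2]/t$ as in \cite[Remark~5]{TL}. Three of its hypotheses have been dropped: a noise density, $\Sigma_W\succ0$, and controllability of $(A_K,H)$. The spectral formula for $\gamma_M^2$ printed just before that theorem differs in general from this limit, and the CLT can fail with that value. Section~\ref{sec:printed} gives a counterexample and shows that the other assertions hold under either definition.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The increments are affine in the state.}
Expanding $X_t^\T PX_t$ by \eqref{eq:dyn} gives
\begin{equation}\label{eq:affine}
C_t=a_t^\T X_{t-1}+b_t,
\end{equation}
where
\[
a_t\coloneqq2A_K^\T PHW_t,\quad b_t\coloneqq W_t^\T H^\T PHW_t-\tr{PV}.
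\]
The pairs $(a_t,b_t)$ are i.i.d., centered, and square-integrable. Each is $\F_t$-measurable and independent of $\F_{t-1}$. Hence, for any adapted square-integrable process $\{\xi_t\}$, the variables $a_t^\T\xi_{t-1}+b_t$ are centered and pairwise orthogonal. The same holds for the variables $a_t^\T\xi_{t-1}$.

Let $\varphi(x)\coloneqq\big(\E[(a_1^\T x+b_1)^2]\big)^{1/2}$ and $L\coloneqq(\E\|a_1\|^2)^{1/2}$. Then $N_t=\sum_{s=1}^t\varphi(X_{s-1})^2$, and $\varphi$ is $L$-Lipschitz by the triangle inequality in $\mathcal L^2$. For a centered vector $\xi$ with covariance $\Sigma$, the linear term of $\varphi(\xi)^2$ has mean zero, so
\[
\E[\varphi(\xi)^2]=4\,\tr{PVP\,A_K\Sigma A_K^\T}+m_4.
\]
This is nondecreasing in $\Sigma$ because $PVP\succeq0$. By \eqref{eq:lyap},
\begin{equation}\label{eq:mono}
\E[\varphi(Z_r)^2]\ \uparrow\ \E[\varphi(Y_0)^2]=\gamma_N^2\qquad(r\to\infty).
\end{equation}
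Thus $0\le\gamma_N^2<\infty$, and the averages $\sigma_\ell^2\coloneqq\frac1\ell\sum_{r=0}^{\ell-1}\E[\varphi(Z_r)^2]$ tend to $\gamma_N^2$.

\smallskip
\emph{Step 2: Limits for the reset state.}
Fix $\ell$ with $\|A_K^\ell\|\le\frac12$, and put
\[
\tilde S_t\coloneqq\sum_{s=1}^t(a_s^\T\tilde X_{s-1}+b_s),\qquad
\tilde N_t\coloneqq\sum_{s=1}^t\varphi(\tilde X_{s-1})^2.
\]
By \eqref{eq:reset}, the block of summands with $j\ell<s\le(j+1)\ell$ is a fixed function of $(W_{j\ell+1},\dots,W_{(j+1)\ell})$. The blocks are therefore i.i.d. The strong law, applied along each residue class of $s$ modulo $\ell$, gives
\[
\tilde S_t/t\to0,\qquad\tilde N_t/t\to\sigma_\ell^2\qquad\text{a.s.}
\]
By orthogonality, the sum over a full block of $\tilde S_t$ has variance $\ell\sigma_\ell^2$. The sum over an unfinished last block has second moment at most $\ell\sigma_\ell^2$, so it tends to zero in $\mathcal L^2$ after division by $\sqrt t$. Applying the CLT to the $\lfloor t/\ell\rfloor$ full blocks, and adding their variances, we get
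\[
\tilde S_t/\sqrt t\xrightarrow{d}\mathcal N(0,\sigma_\ell^2),\qquad\E[\tilde S_t^2]/t\to\sigma_\ell^2.
\]

\smallskip
\emph{Step 3: Removing the resets.}
We have $S_t-\tilde S_t=\sum_{s=1}^ta_s^\T(X_{s-1}-\tilde X_{s-1})$. The Cauchy--Schwarz inequality, the triangle inequality in $\R^t$, and orthogonality give, respectively,
\begin{align*}
(S_t-\tilde S_t)^2&\le\textstyle D_t\sum_{s=1}^t\|a_s\|^2,\\
\big(N_t^{1/2}-\tilde N_t^{1/2}\big)^2&\le L^2D_t,\\
\E[(S_t-\tilde S_t)^2]&\le L^2\,\E D_t.
\end{align*}
Put $\varepsilon_\ell\coloneqq L\sqrt{c/\ell}$. Since $t^{-1}\sum_{s\le t}\|a_s\|^2\to L^2$ a.s., the first two bounds, Lemma~\ref{lem:reset}, and Step~2 show that almost surely
\[
\limsup_t|S_t/t|\le\varepsilon_\ell,\quad
\limsup_t\big|\sqrt{N_t/t}-\sigma_\ell\big|\le\varepsilon_\ell.
\]
In the same way, the third bound and $|e^{ix}-e^{iy}|\le|x-y|$ show that, for every $\theta\in\R$,
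\begin{align*}
\limsup_t\big|\E e^{i\theta S_t/\sqrt t}-e^{-\theta^2\sigma_\ell^2/2}\big|&\le|\theta|\,\varepsilon_\ell,\\
\limsup_t\big|(\E[S_t^2]/t)^{1/2}-\sigma_\ell\big|&\le\varepsilon_\ell.
\end{align*}
Let $\ell\to\infty$ through the integers. Then $\varepsilon_\ell\to0$ and $\sigma_\ell\to\gamma_N$, which proves (i) and (ii).

\smallskip
\emph{Step 4: The degenerate case.}
If $\gamma_N^2=0$, then \eqref{eq:mono} gives $\E[(a_t^\T Z_{t-1}+b_t)^2]=\E[\varphi(Z_{t-1})^2]=0$ for every $t\ge1$. So $C_t=a_t^\T A_K^{t-1}X_0$ a.s., and $\sum_t\E|C_t|<\infty$. Hence $S_t$ itself converges almost surely, which proves (iii).

\smallskip
\emph{Step 5: The two variances agree.}
For $k\ge0$, let $q_k\coloneqq(A_K^kY_0)^\T P(A_K^kY_0)$. Then $q_k\to0$ geometrically in $\mathcal L^2$, and $Y_0^\T MY_0=q_0-q_1$. The vector $Y_k-A_K^kY_0=Z_k$ is centered and independent of $Y_0$, so $\E[Y_k^\T MY_k\,|\,Y_0]$ equals $q_k-q_{k+1}$ plus a constant. By stationarity, the terms of \eqref{eq:gammaM} with indices $\pm k$ thus both equal $\Cov(q_0-q_1,q_k-q_{k+1})$. The series converges absolutely and telescopes to
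\[
\gamma_M^2=\Cov(q_0-q_1,\,q_0+q_1)=\Var q_0-\Var q_1.
\]
Finally, $Y_1^\T PY_1=q_1+\tr{PV}+(a_1^\T Y_0+b_1)$ has the law of $q_0$, and the term in parentheses has conditional mean zero given $Y_0$. Therefore $\Var q_0=\Var q_1+\E[\varphi(Y_0)^2]$, and \eqref{eq:equal} follows from \eqref{eq:mono}.
\end{proof}

\section{The Asymptotic Variance and the Risk Constraint}\label{sec:variance}

The proof of Theorem~\ref{thm:main} is complete. This section compares \eqref{eq:gammaM} with the formula printed in \cite{TL} and interprets \eqref{eq:equal}.

\subsection{The Printed Spectral Formula}\label{sec:printed}
For a spectral decomposition $M=\sum_j\lambda_jv_jv_j^\T$, the formula in \cite{TL} reads, in our notation,
\[
\hat\gamma_M^2\coloneqq\sum_j\lambda_j^2\,\gamma^2_{v_jv_j^\T}.
\]
It is what remains of \eqref{eq:gammaM} after deleting the covariances between $(v_i^\T Y_0)^2$ and $(v_j^\T Y_k)^2$ for $i\ne j$.

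These covariances need not cancel. Take $n=m=d=2$, $A=K=R^c=0$, $B=H=I$, and $Q^c=\mathrm{diag}(1,2)$. Let $W_t$ be centered Gaussian with unit variances and correlation $\frac12$. All hypotheses of \cite[Theorem~4]{TL} hold, with $M=Q^c$ and $Y_t=W_t$. The squared coordinates of $W_t$ have variance $2$ and covariance $\frac12$. Hence $\hat\gamma_M^2=2+4\cdot2=10$, whereas the $C_t=W_{t,1}^2+2W_{t,2}^2-3$ are i.i.d.\ with variance $10+4\cdot\frac12=12$. The limit law is $\mathcal N(0,12)$, so no proof can give the printed value in general.

The other assertions about $\hat\gamma_M^2$ are true. Steps~1 and~5 use only the symmetry of $P$, and every symmetric $G$ equals $P-A_K^\T PA_K$ for $P=\sum_{k\ge0}(A_K^k)^\T GA_K^k$. So $G\mapsto\gamma_G^2$ is a finite, positive semidefinite quadratic form on symmetric matrices. In particular, $\hat\gamma_M^2$ is finite and nonnegative. If it vanishes, the triangle inequality for the seminorm $G\mapsto\gamma_G$ gives
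\[
\gamma_N=\gamma_M\le\sum_j|\lambda_j|\,\gamma_{v_jv_j^\T}=0,
\]
and $S_t/\sqrt t\to0$ almost surely by (iii). Lastly, by (ii), the CLT holds with variance $\hat\gamma_M^2$ exactly when the deleted covariances sum to zero. Theorem~\ref{thm:main} therefore yields the printed statement in every case in which that statement is true.

\subsection{Exactness of the Risk Constraint}
The constrained control problem in \cite[Section~IV]{TL} imposes $\gamma_N^2\le\bar\beta$, treating $\gamma_N^2$ as a tractable estimate of the variance of $C_\infty$. By Theorem~\ref{thm:main}, it equals that variance for every stabilizing policy, including when $R^c\ne0$. The constraint is thus exactly $\Var C_\infty\le\bar\beta$.

\section{Conclusions}
The quadratic ergodic-risk theorem follows from the i.i.d.\ limit theorems and one bound on the error caused by resetting the state. The argument uses closed-loop stability and four moments of the noise, and it identifies the asymptotic variance with the asymptotic conditional variance. Constraining either variance therefore leads to the same optimization problem. We have not addressed how to solve that problem when $R^c\ne0$, a case that the primal-dual method of \cite{TL} does not cover.

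\end{document}
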